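# Transfer Learning for High-dimensional Linear Regression with Sequentially Sampled Sources: Search, Estimation, and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear regression with $p$ covariates and $s$ nonzero coefficients is to be estimated from $n_0$ target observations and $N$ auxiliary observations. The latter may be drawn sequentially from any of $K$ sources. An unknown subset, containing at least a fraction $1/M\le 1/2$ of the sources, is informative: these sources share the target's design covariance, and their coefficients are within $h\le1$ of the target's in $\ell_1$-norm. For sub-Gaussian data, a well-conditioned target design and bounded coefficient norm, we determine the minimax squared estimation error up to one logarithmic factor. Wherever transfer is useful, the search for informative sources costs $1/n_0+\min\{sM/N,\sqrt{pM/(n_0N)}\}$, while every allocation fixed in advance pays $1/n_0+sM/N$. Sequential sampling can therefore reach the oracle rate in regimes where no fixed allocation improves on the target data alone. It gains at most a logarithmic factor when $p\ge s^2$. The square-root term is attained by a linear-time algorithm that steers a mixture of sources. It is consistent in some regimes where no procedure can identify a source close to the target. The upper bound extends to smooth strongly convex risks and to targets that are mixtures of the sources.

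## 1. Introduction

Auxiliary data often have to be acquired. A tissue bank must decide which tissue to assay next, and a model builder must decide which corpus to read next. The sources that resemble the target are usually unknown, and the only guide is a target sample too small to solve the problem by itself.

Li, Cai and Li (2022) developed the minimax theory of transfer learning for sparse regression when the informative sources are known. For an unknown informative set they proposed Trans-Lasso, which ranks the sources by marginal statistics and aggregates the resulting estimators. Their oracle is credited only with those observations that happen to come from informative sources. If one source in $M$ is informative and the sources are sampled equally, even this oracle wastes all but a fraction $1/M$ of the auxiliary data.

This paper asks whether a statistician who controls the sampling can compete with a stronger oracle, one who spends the entire budget on a source known to be informative.

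### 1.1. Transfer Learning under a Sampling Budget

We observe $n_0$ independent copies of $(x,y)\in\mathbb R^p\times\mathbb R$ from the target model
$$y=x^\top\beta+\epsilon,\qquad \mathbb E[\epsilon\mid x]=0,\qquad \mathbb E[xx^\top]=\Sigma,\qquad \|\beta\|_0\le s .$$
There are $K$ sources, each a fixed distribution of $(x,y)$. Source $k$ is *informative* if it follows a linear model with design covariance $\Sigma$ and coefficient $w^{(k)}$ satisfying $\|w^{(k)}-\beta\|_1\le h$. At least $m$ sources are informative. The others need not follow a linear model.

A *sequential procedure* sees the target sample and makes at most $N$ queries. Each query names a source and returns a fresh independent observation from it. The choice may depend on all the data seen so far and on random seeds. A *fixed-allocation procedure* must decide how many observations to take from each source before it sees any auxiliary observation.

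Throughout, $1\le s\le p$, $0\le h\le 1$, $1\le m\le K/2$, and
$$M=K/m,\qquad n=N/M,\qquad L=\log(p+n_0+K).$$

### 1.2. Our Contributions

Assume sub-Gaussian data, a well-conditioned $\Sigma$ and $\|\beta\|_2\le1$ (Conditions 1 and 2 below). We prove that the minimax squared estimation error of sequential procedures is, up to a factor of order $L$,
$$\psi_{\rm seq}=1\wedge\frac{s}{n_0}\wedge\left\{\frac sN+\frac{h}{\sqrt{n_0}}+\frac1{n_0}+\left(\frac{sM}{N}\wedge\sqrt{\frac{pM}{n_0N}}\right)\right\}.\tag{1}$$
For fixed allocations it is, up to the same factor,
$$\psi_{\rm fix}=1\wedge\frac{s}{n_0}\wedge\left\{\frac{sM}N+\frac{h}{\sqrt{n_0}}+\frac1{n_0}\right\}.\tag{2}$$
The first two terms in the braces of (1) correspond to the oracle rate. The remaining terms are the cost of the search. The table gives three examples with $n_0=p$, $m=1$ and $h=0$, ignoring logarithms.

| $s$ | $K$ | $N$ | Target only | Fixed allocation | Sequential | Informative source known |
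|---|---|---|---|---|---|---|
| $p^{3/4}$ | $p^{1/4}$ | $p^{5/4}$ | $p^{-1/4}$ | $p^{-1/4}$ | $p^{-1/2}$ | $p^{-1/2}$ |
| $p$ | $p$ | $p^{3/2}$ | $1$ | $1$ | $p^{-1/4}$ | $p^{-1/2}$ |
| $p^{1/2}$ | $p^{1/4}$ | $p^{3/2}$ | $p^{-1/2}$ | $p^{-3/4}$ | $p^{-3/4}$ | $p^{-1}$ |

The rows illustrate three findings.

First, the search can be free. If $n_0\le N\le s^2n_0/(pM)$, the term $sL/N$ is attained as though the informative source were known.

Second, a source can be used without being found. In the second row, no sequential procedure can reliably name a source whose coefficient is within a small constant distance of $\beta$ (Theorem 4). Nevertheless $\beta$ is estimated consistently.

Third, sparsity helps estimation much more than it helps the search. The square-root term in (1) involves $p$ and not $s$. When $p\ge s^2$, we have $\psi_{\rm seq}\asymp\psi_{\rm fix}$.

### 1.3. Related Literature

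Li, Cai and Li (2022) and Tian and Feng (2023) select informative sources from given samples under separation conditions. Limits of adaptation with given samples are studied by Hanneke and Kpotufe (2022), Hanneke and Xu (2026) and Chakraborty and Maity (2026).

Sampling sources on demand is known to help for other objectives. Blum et al. (2017) and Haghtalab, Jordan and Zhao (2022) seek one predictor that performs well on every source. The latter use no-regret dynamics to obtain a sample complexity additive in the dimension and the number of sources. Chen, Du and Jamieson (2022) choose sources to learn a shared representation, and Faw et al. (2020) search over source mixtures with a validation set. Scoring sources by the alignment of their gradients with a target gradient, and updating exponential weights accordingly, was proposed by Albalak, Raffel and Wang (2023) and Fan, Pagliardini and Jaggi (2024). Our algorithm belongs to this family. To our knowledge, the minimax rate with a small target sample and an unknown informative set has not been determined before.

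The product $n\,n_0$ in (1) echoes the trade-off in likelihood-free hypothesis testing (Gerber and Polyanskiy, 2024). There, each candidate distribution must also be sampled enough for a goodness-of-fit test. Estimation turns out not to need this.

The upper bound combines the approachability argument of Blackwell (1956), exponential weights (Freund and Schapire, 1997) and iterative hard thresholding (Jain, Tewari and Kar, 2014). The lower bound uses a change of measure of the kind familiar from best-arm identification (Mannor and Tsitsiklis, 2004).

### 1.4. Organization and Notation

Section 2 presents the algorithm and its guarantee. Section 3 gives the lower bounds and the minimax rates. Section 4 treats general losses and mixtures. Proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for the coordinate vectors and $a\wedge b$ for the minimum. The operator $H_t$ keeps $t$ entries of largest magnitude and sets the others to zero. The operator $\Pi$ projects onto $\{\theta:\|\theta\|\le2\}$. Constants $c,C,c_0,c_1,\dots$, and those hidden in $\lesssim$ and $\asymp$, depend only on the constant $\kappa$ of Conditions 1 and 2.

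## 2. Estimation with Sequentially Sampled Sources

### 2.1. The Algorithm

We estimate $\beta$ by thresholded gradient descent. At an iterate $\theta$, this requires the vector $\gamma=\Sigma(\beta-\theta)$. For an observation $(x,y)$ and an offset $d$, put
$$\xi(d)=x\{y-x^\top(\theta+d)\}.$$
Let $\mathcal D=\{\pm he_j:1\le j\le p\}$. An *arm* is a pair $\alpha=(k,d)$ with $d\in\mathcal D$. Write $\gamma_{(k,d)}$ for the mean of $\xi(d)$ under source $k$. If $k$ is informative, then $\gamma_{(k,d)}=\Sigma(w^{(k)}-\theta-d)$, so $\gamma$ is a convex combination of the means of its arms.

Algorithm 1 looks for any combination of arms whose mean is close to $\gamma$. It favors arms that cancel the discrepancy accumulated so far between the auxiliary gradients and the target gradient. Its tuning parameters are
$$\tau=\sqrt{\frac LT},\qquad \lambda=\sqrt{\frac L\nu}+\sqrt{\frac{L}{k_0T}},\qquad \Delta=h+\sqrt p\,\tau+\lambda,$$
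$$G=c_2\big(\sqrt p\,\lambda+\tau+\sqrt{\lambda\Delta}\big),\qquad \eta=c_3\tau/G .$$

> **Algorithm 1: Gradient tracking.**
>
> *Input:* an iterate $\theta$, $\nu$ target observations, a set $\mathcal S$ of $k_0$ sources, and an integer $T$.
>
> *Step 1.* Let $\hat\gamma$ be the average of $\xi(0)$ over the target observations.
>
> *Step 2.* Draw $T$ observations from each $k\in\mathcal S$, and let $\bar\xi_k$ be their average of $\xi(0)$. Let $\hat k$ minimize $\|\bar\xi_k-\hat\gamma\|$. Retain the sources with $\|\bar\xi_k-\bar\xi_{\hat k}\|\le c_1\Delta$.
>
> *Step 3.* Set $u_1=0$. For $t=1,\dots,T$:
>
> (a) Let $q_t(\alpha)\propto\exp\{-\eta\sum_{r<t}\ell_r(\alpha)\}$ be a distribution on the arms of the retained sources. Let $\tilde u_t$ be the projection of $u_t$ onto the ball of radius $G$ centered at zero.
>
> (b) Draw one observation from each retained source $k$. Use it to set $\ell_t(k,d)=\langle\tilde u_t,\xi(d)\rangle$ for all $d\in\mathcal D$.
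>
> (c) Draw $k_0$ arms independently from $q_t$, and a fresh observation for each. Let $g_t$ be the average of the corresponding vectors $\xi(d)$. Set $u_{t+1}=u_t+(g_t-\hat\gamma)/T$.
>
> *Output:* $\tilde\gamma=T^{-1}\sum_{t}g_t$.

Algorithm 1 uses at most $3k_0T$ queries. Step 2 is deliberately coarse, and it may retain every source. It only limits how far the weights can overfit the noise in $\hat\gamma$.

The outer iteration uses fresh data at each stage, in geometrically increasing amounts. Define
$$\varepsilon^2=\frac{sL}{N}+h\sqrt{\frac{L}{n_0}}+\frac{L}{n_0}+L\sqrt{\frac{pM}{n_0N}}.\tag{3}$$

> **Algorithm 2: Sequential transfer.**
>
> *Step 1.* If $\varepsilon\ge c_0$, output $\hat\beta=0$. Otherwise let $\mathcal S$ be a uniformly random set of $k_0=K\wedge\lceil4M\rceil$ sources.
>
> *Step 2.* Set $\varrho=1-1/(2\kappa^2)$, $R=\lceil\log\varepsilon/\log\varrho\rceil$ and $s'=p\wedge\lceil4\kappa^4s\rceil$. For $1\le r\le R$, set $f_r=(1-\varrho)\varrho^{R-r}$. Form disjoint target folds of sizes $\nu_r=\lfloor f_rn_0\rfloor$.
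>
> *Step 3.* Set $\theta_0=0$. For $r=1,\dots,R$, run Algorithm 1 at $\theta_{r-1}$ with fold $r$ and $T_r=\lfloor f_rN/(3k_0)\rfloor$, and set
> $$\theta_r=\Pi H_{s'}\big(\theta_{r-1}+\tilde\gamma/\kappa\big).\tag{4}$$
>
> *Output:* $\hat\beta=\theta_R$.

Since $\sum_rf_r\le1$, the budget is respected. The arithmetic cost is of order $p(N+n_0)$.

### 2.2. Theoretical Properties

Fix $\kappa\ge2$.

**Condition 1.** Under the target and under every source, $\mathbb E e^{b^\top x}\le e^{\kappa\|b\|^2/2}$ and $\mathbb Ee^{ty}\le e^{\kappa t^2/2}$ for all $b\in\mathbb R^p$ and $t\in\mathbb R$.

**Condition 2.** The eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$, $\|\beta\|_0\le s$ and $\|\beta\|\le1$. At least $m$ sources are informative, with contrast bound $h\le 1$.

Let $\Theta$ be the class of models satisfying both conditions. No separation between informative and other sources is assumed, and $\Sigma$ is unknown. Because $\Sigma$ is well conditioned, all results for $\|\hat\beta-\beta\|^2$ also hold for the out-of-sample prediction error.

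The key step is the following guarantee for Algorithm 1. The phrase "with high probability" is defined at the start of Appendix A.

**Lemma 1 (Gradient tracking).** *Assume Conditions 1 and 2. Suppose that $\|\theta\|\le2$, that $\nu\wedge T\ge L$, and that $\mathcal S$ contains an informative source. For suitable $c_1,c_2,c_3$, with high probability $\tilde\gamma=\gamma+v+z$, where*
$$\|v\|^2\le C(\lambda\Delta+\tau^2),\qquad \|z\|_\infty\le C\sqrt{L/(k_0T)} .$$

The two errors are measured in different norms. The vector $v$ is the bias of the chosen mixture and is small in Euclidean norm. The vector $z$ is sampling noise from all $k_0T$ observations of Step 3(c), and thresholding removes most of it.

**Theorem 1 (Convergence rate of sequential transfer).** *Assume Conditions 1 and 2, and let $N\ge n_0\max\{1,M/p\}$. With probability at least $0.97$, Algorithm 2 satisfies*
$$\|\hat\beta-\beta\|^2\le C\left\{\frac{sL}{N}+h\sqrt{\frac{L}{n_0}}+\frac{L}{n_0}+L\sqrt{\frac{pM}{n_0N}}\right\}.$$

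The condition on $N$ loses nothing. If it fails, then $\psi_{\rm seq}=1\wedge s/n_0$, which is the target-only rate.

**Corollary 1 (Oracle rate).** *Assume Conditions 1 and 2, and let $n_0\le N\le s^2n_0/(pM)$. With probability at least $0.97$,*
$$\|\hat\beta-\beta\|^2\le C\big\{sL/N+h\sqrt{L/n_0}\big\}.$$

Indeed, the assumption gives $M\le p$, $\sqrt{pM/(n_0N)}\le s/N$ and $1/n_0\le s/N$. When $L\asymp\log p$ and $h\le s\sqrt{L/n_0}$, this is the rate that Li, Cai and Li (2022) obtain for $N$ observations from a source known to be informative.

## 3. Minimax Rates

### 3.1. Sequential and Fixed Allocations

Let $\mathcal R_{\rm seq}$ be the infimum of the numbers $\rho$ for which some sequential procedure satisfies
$$\sup_\Theta\mathbb P\big(\|\hat\beta-\beta\|^2>\rho\big)\le1/20 .$$
Define $\mathcal R_{\rm fix}$ in the same way for fixed-allocation procedures.

**Theorem 2 (Minimax lower bounds).**

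*(a) $\mathcal R_{\rm seq}\ge c\,\psi_{\rm seq}$.*

*(b) $\mathcal R_{\rm fix}\ge c\,\psi_{\rm fix}$.*

*(c) If $p\ge s^{2+\delta}$ for some $\delta>0$, then for a constant $c_\delta>0$ depending on $\delta$,*
$$\mathcal R_{\rm seq}\ge c_\delta\left(1\wedge\frac{s\log p}{n_0+N/M}\right).$$

*These bounds hold even if every study is a Gaussian linear model.*

In the main construction, the target is a copy of one of several independently generated sources. We show that the first $O(N/M)$ observations from that source are nearly independent of the target sample. No sequential rule then has a reason to stay with it. Part (c) shows that, for very sparse targets, sequential sampling cannot even save the logarithm.

**Theorem 3 (Minimax rates).** *Over the class $\Theta$,*
$$c\,\psi_{\rm seq}\le\mathcal R_{\rm seq}\le CL\,\psi_{\rm seq},\qquad c\,\psi_{\rm fix}\le\mathcal R_{\rm fix}\le CL\,\psi_{\rm fix}.$$

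The upper bound for $\mathcal R_{\rm seq}$ uses Algorithm 2 when the square-root term is active. Otherwise it uses the target data alone, or an equal allocation followed by a two-step correction in the manner of Trans-Lasso.

**Remark 1 (Unknown parameters).** If $s$, $h$ and $m$ are unknown, the error $CL^4\psi_{\rm seq}$ is still attainable with probability at least $0.95$. See Appendix B.3.

### 3.2. Learning without Identification

One might try to locate a good source first and then spend the remaining budget on it. The next result shows that the first step can be harder than the whole estimation problem.

**Theorem 4 (Lower bound for identification).** *For every sequential procedure that outputs a source $\hat k$, there is a model in $\Theta$, with $\beta=0$ and all studies Gaussian linear models, such that*
$$\mathbb P\left\{\|w^{(\hat k)}-\beta\|^2\ge c\left(1\wedge\frac{\sqrt p\,M}{N}\right)\right\}\ge\frac25 .$$

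Identification has the scale $\sqrt p/n$, while the search term in (1) is at most $\sqrt{p/(nn_0)}$. The second is much smaller when $n\ll n_0$. The reason is that certifying a source requires estimating its squared distance from the target. Algorithm 1 mainly needs inner products with a single evolving direction. A source's bias orthogonal to that direction is dealt with only after it has accumulated in $u_t$.

## 4. Extensions to General Losses and Mixtures of Sources

Let $F(\theta;\cdot)$ be a differentiable loss. Let $\gamma_k(\theta)$ be the mean of $-\nabla F(\theta;\cdot)$ in study $k$, where $k=0$ is the target.

**Condition 3.** The following hold for all $\|\theta\|\le2$. First, $\gamma_0(\theta)=\Gamma_\theta(\beta-\theta)$, where $\Gamma_\theta$ is symmetric with eigenvalues in $[1/\kappa,\kappa]$, $\|\beta\|_0\le s$ and $\|\beta\|\le1$. Second, in every study and for every $b$, the variable $\langle b,\nabla F(\theta;\cdot)\rangle$ has sub-exponential norm at most $\kappa\|b\|$.

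The first part holds if $\beta$ is a stationary point of the target risk and the Hessian is continuous with eigenvalues in $[1/\kappa,\kappa]$. Logistic regression with a well-conditioned Gaussian design is an example. We run Algorithm 2 with $\mathcal D=\{0\}$ and $\xi(0)=-\nabla F(\theta;\cdot)$.

**Theorem 5.** *Assume Condition 3 and $N\ge n_0\max\{1,M/p\}$.*

*(a) Suppose that $\gamma_k(\theta)=\gamma_0(\theta)$ for all $\|\theta\|\le2$, for at least $m$ sources $k$. Then the conclusion of Theorem 1 holds with $h=0$.*

*(b) Suppose only that $\gamma_0(\theta)$ lies in the convex hull of $\gamma_1(\theta),\dots,\gamma_K(\theta)$ for every $\|\theta\|\le2$. Take $M=K$, set $h=1$ in the tuning parameters, and retain all sources in Step 2 of Algorithm 1. With probability at least $0.97$,*
$$\|\hat\beta-\beta\|^2\le C\left\{\frac{sL}{N}+\sqrt{\frac L{n_0}}+L\sqrt{\frac{pK}{n_0N}}\right\}.$$

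Part (b) applies whenever the target distribution is an unknown mixture of the sources. No single source has to resemble the target.

## 5. Discussion

Suppose that the desired squared error $\rho\le1$ is well below $s/n_0$ and well above $h/\sqrt{n_0}+1/n_0$. Up to logarithms, Theorem 3 says that the necessary and sufficient budget is
$$N\asymp\frac s\rho+M\min\left\{\frac s\rho,\ \frac{p}{n_0\rho^2}\right\}.$$
The first term pays for learning from one source. The second pays for examining $M$ candidates, and it decreases as the target sample grows.

Several questions remain. The upper and lower bounds differ by a factor of order $L$. We assume $h\le1$ and a common covariance for the target and the informative sources, and the rate may change without these assumptions. The lower bound for the search term uses covariances that are rank-one perturbations of the identity, and we have not proved it for a known common design. Finally, Algorithm 1 updates its allocation many times, and we do not know how few rounds of data collection suffice.

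## Appendix A. Proofs in Section 2

We use two standard facts (Vershynin, 2018, Section 2.7). A product of two sub-Gaussian variables is sub-exponential, with norm at most the product of their norms. A variable $U$ with sub-exponential norm at most $V$ satisfies
$$\mathbb Ee^{t(U-\mathbb EU)}\le e^{Ct^2V^2}\qquad\text{for }|t|\le c/V.\tag{5}$$

Let $U_1,\dots,U_J$ be adapted, with conditional means $\mu_i$ and conditional sub-exponential norms at most $V$. Suppose $J\ge L$. Apply Ville's inequality to the exponential supermartingale given by (5), with $t=\pm c\sqrt{L/J}/V$. For any fixed $A$, this gives
$$\max_{j\le J}\Big|\sum_{i\le j}(U_i-\mu_i)\Big|\le C_AV\sqrt{JL}\tag{6}$$
with probability at least $1-e^{-AL}$.

Each procedure below uses at most $Ce^{4L}$ such events, and $e^L\ge4$. We fix $A$ so large that all of them hold together with probability at least $0.99$. "With high probability" means on these events.

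### A.1. Proof of Lemma 1

We condition on $\theta$ and $\mathcal S$, and let $k^*\in\mathcal S$ be informative. Conditions 1 and 2 give three properties, and the proof uses nothing else.

- **(P1)** In every study and for $d\in\mathcal D\cup\{0\}$, the variable $\langle b,\xi(d)\rangle$ has sub-exponential norm at most $C\|b\|$. In particular, $\gamma$ and all $\gamma_{(k,d)}$ have norm at most $C$.
- **(P2)** $\|\gamma_{(k,d)}-\gamma_{(k,0)}\|\le Ch$ for all $k$ and $d\in\mathcal D$.
- **(P3)** $\gamma=\sum_d\pi(d)\gamma_{(k^*,d)}$ for some probability vector $\pi$ on $\mathcal D$.

*Part (i): screening.* Put $\omega=\hat\gamma-\gamma$. Applying (6) to each coordinate gives
$$\|\omega\|\le C\sqrt p\,\lambda,\qquad \|\bar\xi_k-\gamma_{(k,0)}\|\le C\sqrt p\,\tau\quad(k\in\mathcal S).\tag{7}$$
The vectors $\bar\xi_k-\gamma$ and $\gamma_\alpha-\gamma$ are independent of the target fold. So (6) also gives
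$$|\langle\omega,b\rangle|\le C\lambda\|b\|\quad\text{for each such vector }b.\tag{8}$$

Let $D_k=\|\bar\xi_k-\gamma\|$. Then
$$\|\bar\xi_k-\hat\gamma\|^2=D_k^2-2\langle\omega,\bar\xi_k-\gamma\rangle+\|\omega\|^2.$$
The definition of $\hat k$ and (8) imply $D_{\hat k}^2-D_{k^*}^2\le C\lambda(D_{\hat k}+D_{k^*})$. Hence $D_{\hat k}\le D_{k^*}+C\lambda$. By (P2), (P3) and (7), we have $D_{k^*}\le C(h+\sqrt p\,\tau)$.

It follows that $k^*$ is retained when $c_1$ is large enough. By (7) and (P2), every retained arm satisfies
$$\|\gamma_\alpha-\gamma\|\le C\Delta.\tag{9}$$

*Part (ii): regret.* Let $\mathcal F_t$ contain everything observed before round $t$, including the target fold. Define
$$\bar\gamma_t=\sum_\alpha q_t(\alpha)\gamma_\alpha,\qquad W_t=\sum_\alpha\exp\Big\{-\eta\sum_{r<t}\ell_r(\alpha)\Big\}.$$
Given $\mathcal F_t$, the loss $\ell_t(\alpha)$ has mean $\langle\tilde u_t,\gamma_\alpha\rangle$ and sub-exponential norm at most $CG$. Since $\tau\le1$, inequality (5) applies to $-\eta$ when $c_3$ is small. Together with Hoeffding's lemma for the distribution $q_t$, it yields
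$$\mathbb E\Big[\frac{W_{t+1}}{W_t}\,\Big|\,\mathcal F_t\Big]\le e^{C\eta^2G^2}\sum_\alpha q_t(\alpha)e^{-\eta\langle\tilde u_t,\gamma_\alpha\rangle}\le\exp\{-\eta\langle\tilde u_t,\bar\gamma_t\rangle+C\eta^2G^2\}.$$
We have $W_1\le2pK$ and $\eta^2G^2T=c_3^2L$. Ville's inequality therefore gives, with high probability and for all $t\le T$,
$$\log W_{t+1}\le-\eta\sum_{r\le t}\langle\tilde u_r,\bar\gamma_r\rangle+CL .$$
On the other hand, (6) gives for every retained arm
$$\log W_{t+1}\ge-\eta\sum_{r\le t}\ell_r(\alpha)\ge-\eta\sum_{r\le t}\langle\tilde u_r,\gamma_\alpha\rangle-CL .$$
Average the second inequality over the arms of $k^*$ with the weights $\pi$, and compare it with the first. Since $L/\eta=GT\tau/c_3$, we obtain
$$\frac1T\sum_{r\le t}\langle\tilde u_r,\bar\gamma_r-\gamma\rangle\le CG\tau\qquad(t\le T).\tag{10}$$
The constant in (10) does not depend on $c_2$.

*Part (iii): tracking.* Define
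$$v_t=\frac1T\sum_{r<t}(\bar\gamma_r-\gamma),\qquad z_t=\frac1T\sum_{r<t}(g_r-\bar\gamma_r).$$
Then
$$u_t=v_t+z_t-\frac{t-1}T\,\omega,\qquad\tilde\gamma=\gamma+v_{T+1}+z_{T+1}.$$

The process $z_t$ is a martingale built from the $k_0T$ observations of Step 3(c). By (P1) and (6), for each fixed vector $b$ among the $e_j$ and the $\gamma_\alpha-\gamma$,
$$\max_t|\langle b,z_t\rangle|\le C\|b\|\sqrt{L/(k_0T)} .$$
This proves the bound on $z=z_{T+1}$. Combine it with (7), (8) and (9), and recall that $\bar\gamma_t$ is a convex combination of the means of retained arms. For all $t$,
$$\|u_t-v_t\|\le C\sqrt p\,\lambda,\qquad |\langle u_t-v_t,\bar\gamma_t-\gamma\rangle|\le C\lambda\Delta.\tag{11}$$

We show by induction that the projection in Step 3(a) is never active. This is true at $t=1$. Suppose that $\tilde u_r=u_r$ for all $r\le t$. Expanding the square and using (10), (11) and (P1),
$$\|v_{t+1}\|^2=\frac2T\sum_{r\le t}\langle v_r,\bar\gamma_r-\gamma\rangle+\frac1{T^2}\sum_{r\le t}\|\bar\gamma_r-\gamma\|^2\le C(G\tau+\lambda\Delta+\tau^2).\tag{12}$$
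By the definition of $G$, the right side is at most $CG^2(c_2^{-1}+2c_2^{-2})$. For large $c_2$ this is at most $G^2/4$, and (11) gives $\|u_{t+1}-v_{t+1}\|\le G/2$. Thus $\|u_{t+1}\|\le G$, which completes the induction.

Finally, $\sqrt p\,\tau\le\Delta$ implies $G\tau\le C(\lambda\Delta+\tau^2)$. So (12) at $t=T$ proves the bound on $v=v_{T+1}$. ∎

### A.2. The Outer Iteration

**Lemma 2.** *Let $\|b\|_0\le s$ and $\|b\|\le2$. Suppose that in stage $r$ of iteration (4),*
$$\tilde\gamma=\Gamma_r(b-\theta_{r-1})+v_r+z_r,\qquad\|v_r\|^2+s\|z_r\|_\infty^2\le C\varepsilon^2/f_r,$$
*where $\Gamma_r$ is symmetric with eigenvalues in $[1/\kappa,\kappa]$. Then $\|\theta_R-b\|\le C'\varepsilon$.*

*Proof.* Put $\zeta=\theta_{r-1}+\tilde\gamma/\kappa$. Let $S'$ be the set of $s'$ coordinates kept by $H_{s'}$, and let $S_0$ be the support of $b$. Put $S=S'\cup S_0$ and $I=S_0\setminus S'$. Then
$$H_{s'}(\zeta)-b=(\zeta-b)_S-\zeta_I .$$
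If $s'=p$, the set $I$ is empty. Otherwise $S'\setminus S_0$ has at least $s'-s+|I|$ elements. On that set $b$ vanishes, and each entry of $\zeta$ is at least as large in magnitude as every entry on $I$. Hence
$$\|\zeta_I\|^2\le\frac{|I|}{s'-s+|I|}\|\zeta_{S'\setminus S_0}\|^2\le\frac s{s'}\|(\zeta-b)_S\|^2 .$$
In both cases, $\|H_{s'}(\zeta)-b\|\le\{1+1/(2\kappa^2)\}\|(\zeta-b)_S\|$.

Now $\zeta-b=(\mathrm{Id}-\Gamma_r/\kappa)(\theta_{r-1}-b)+(v_r+z_r)/\kappa$. The matrix has operator norm at most $1-\kappa^{-2}$, and $|S|\le Cs$. The projection $\Pi$ does not increase the distance to $b$. Therefore
$$\|\theta_r-b\|\le\varrho\|\theta_{r-1}-b\|+C\varepsilon f_r^{-1/2}.$$
Iterating gives $\|\theta_R-b\|\le2\varrho^R+C\varepsilon\sum_{j\ge0}\varrho^{j/2}\le C'\varepsilon$. ∎

### A.3. Proof of Theorem 1

If $\varepsilon\ge c_0$, the claim follows from $\|\beta\|\le1$. So let $\varepsilon<c_0$. The set $\mathcal S$ misses all informative sources with probability at most $e^{-4}$.

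The assumption on $N$ says that $N\ge n_0$ and $pn\ge n_0$. The second inequality gives $\sqrt{p/(nn_0)}\ge1/n$. Hence $\varepsilon^2\ge L/(n_0\wedge n)$, and in particular $R\le CL$. Since $f_r\ge(1-\varrho)\varepsilon$,
$$f_r(n_0\wedge n)\ge(1-\varrho)L/c_0 .$$
Also $k_0\le5M$. For small $c_0$ it follows that $\nu_r\wedge T_r\ge L$, and that
$$\nu_r\gtrsim f_rn_0,\qquad T_r\gtrsim f_rn,\qquad k_0T_r\gtrsim f_rN.$$

Each stage uses fresh data, so Lemma 1 applies conditionally on the past. In stage $r$ we have $\lambda^2\lesssim L/(f_rn_0)$ and $\tau^2\lesssim L/(f_rn)$. Therefore
$$\|v\|^2+s\|z\|_\infty^2\lesssim h\lambda+\sqrt p\,\lambda\tau+\lambda^2+\tau^2+\frac{sL}{f_rN}\lesssim\frac{\varepsilon^2}{f_r}.$$
Lemma 2 with $b=\beta$ and $\Gamma_r=\Sigma$ completes the proof. The total failure probability is at most $e^{-4}+0.01<0.03$. ∎

## Appendix B. Proofs in Section 3

### B.1. Proof of Theorem 2

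**Step 1: the oracle terms and $1/n_0$.** In this step all studies have $x\sim N(0,I_p)$ and independent $N(0,1)$ noise. Let $\beta$ be uniform on $\{\pm\mu\}^t\times\{0\}^{p-t}$.

Suppose that only $\nu$ observations have a law depending on $\beta$, each following the target model, and that $\mu^2\le1/(4\nu)$. Flipping one sign gives a Kullback–Leibler divergence of $2\nu\mu^2\le1/2$, and so a total variation distance of at most $1/2$. Each sign is thus estimated wrongly with probability at least $1/4$. The fraction of wrong signs is then at least $1/8$ with probability at least $1/7$. Consequently $\mathcal R_{\rm seq}\ge t\mu^2/8$. We apply this three times.

1. Let every source equal the target. Take $t=s$, $\nu=N+n_0$ and $\mu^2=\frac14\{s^{-1}\wedge\nu^{-1}\}$. This gives $\mathcal R_{\rm seq}\gtrsim1\wedge s/(N+n_0)$.
2. Take $t=1$, $\nu=n_0$ and $\mu^2=1/(4n_0)$. Give $m$ sources the coefficient $\mu e_1$ and the rest $-\mu e_1$. This gives $\mathcal R_{\rm seq}\gtrsim1/n_0$.
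3. Give every source the coefficient zero. Take $t=s\wedge\lfloor h\sqrt{n_0}\rfloor$, $\nu=n_0$ and $\mu^2=1/(4n_0)$, so that $\|\beta\|_1\le h$. Together with item 2, which covers $t=0$, this gives $\mathcal R_{\rm seq}\gtrsim(s/n_0)\wedge(h/\sqrt{n_0})$.

**Step 2: the prior for the search term.** For $\|\phi\|\le1$, let $P_\phi$ be the law under which $y\sim N(0,1)$ and $x\mid y\sim N(y\phi,I_p)$. This is a Gaussian linear model with covariance $I_p+\phi\phi^\top$ and coefficient $\phi/(1+\|\phi\|^2)$. It satisfies Condition 1.

For a sample $(X,\mathbf y)$ from $P_\phi$, the law of $\mathbf y$ does not depend on $\phi$. Given $\mathbf y$, the statistic $X^\top\mathbf y/\|\mathbf y\|\sim N(\|\mathbf y\|\phi,I_p)$ is sufficient.

Form $s$ disjoint blocks of $B=\lfloor p/s\rfloor\ge p/(2s)$ coordinates. Under the prior, $\phi$ equals $\mu\vartheta_i$ on block $i$ and vanishes outside the blocks. The $\vartheta_i$ are independent and uniform on $\{\pm e_1,\dots,\pm e_B\}$, and $s\mu^2\le1$.

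Partition the sources into $M_0=\lfloor M\rfloor\ge2$ groups, each of size at least $m$. Every source in group $j$ has law $P_{\phi_j}$, and the target has law $P_{\phi_0}$. Let $\phi_1,\dots,\phi_{M_0}$ be independent draws from the prior, and let $J$ be an independent uniform group index. We compare two joint laws.

- Under $\mathbb P$, we set $\phi_0=\phi_J$. Every realized model then belongs to $\Theta$.
- Under $\mathbb Q$, the vector $\phi_0$ is another independent draw from the prior.

**Step 3: truncation.** Generate in advance an infinite list of observations for each group, to be revealed in order. Let $N_j$ be the number of queries made to group $j$. Put
$$n'=\lfloor25N/M_0\rfloor\le50n,\qquad E=\{N_J>n'\}.$$
Under $\mathbb Q$, the index $J$ is independent of the run of the procedure. Markov's inequality gives $\mathbb Q(E)\le0.04$.

Let $\mathcal X_0$ be the target sample, and let $\mathcal X_1$ consist of the first $n'$ observations of group $J$. Let $\mathcal O$ consist of $\mathcal X_0$, $\mathcal X_1$, the index $J$, the lists of the other groups, and the random seeds. The event $E$ is determined by $\mathcal O$. Outside $E$, so is the output of the procedure.

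Under both laws, the rest of $\mathcal O$ has the same distribution and is independent of $(\mathcal X_0,\mathcal X_1)$. Therefore
$$\mathbb P(E)\le0.04+\mathrm{TV}\big\{\mathbb P^{(\mathcal X_0,\mathcal X_1)},\mathbb Q^{(\mathcal X_0,\mathcal X_1)}\big\}.\tag{13}$$

Let $a=\mu^2\|\mathbf y_0\|^2$ and $a'=\mu^2\|\mathbf y_1\|^2$, where $\mathbf y_0$ and $\mathbf y_1$ are the responses in $\mathcal X_0$ and $\mathcal X_1$. The responses have the same law under $\mathbb P$ and $\mathbb Q$. By Markov's inequality, with probability at least $0.99$,
$$a\le200\,n_0\mu^2,\qquad a'\le10^4\,n\mu^2.\tag{14}$$
In the next two steps we condition on responses satisfying (14).

**Step 4: the two samples are nearly independent.** In one block, the sufficient statistics are
$$U\sim N(\sqrt a\,\vartheta,I_B),\qquad V\sim N(\sqrt{a'}\,\vartheta,I_B).$$
Under $\mathbb P$ they share $\vartheta$. Under $\mathbb Q$ they are independent with the same marginals. Let $\Lambda(U,V)$, $\Lambda_0(U)$ and $\Lambda_1(V)$ be the joint and marginal densities under $\mathbb P$, relative to the standard Gaussian measure. Write $\mathbb E_0$ for expectation under that measure. We have
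$$\Lambda_0(U)=e^{-a/2}B^{-1}\sum_j\cosh(\sqrt a\,U_j)\ge e^{-a/2},$$
and likewise $\Lambda_1\ge e^{-a'/2}$.

Let $Q=\langle\vartheta,\vartheta'\rangle$ for two independent draws. Its conditional law given $\vartheta$ does not depend on $\vartheta$. Gaussian integration therefore gives
$$\mathbb E_0\Lambda^2=\mathbb Ee^{(a+a')Q},\qquad\mathbb E_0[\Lambda\Lambda_0\Lambda_1]=\mathbb E_0[\Lambda_0^2\Lambda_1^2]=\mathbb Ee^{aQ}\,\mathbb Ee^{a'Q}.$$
The variable $Q$ equals $1$ and $-1$ with probability $1/(2B)$ each, and is zero otherwise. In particular $\mathbb Ee^{aQ}\ge1$ and $\mathbb Ee^{a'Q}\ge1$. Hence
$$\mathbb E_0(\Lambda-\Lambda_0\Lambda_1)^2=\mathrm{Cov}(e^{aQ},e^{a'Q})\le\mathbb E(e^{aQ}-1)(e^{a'Q}-1)\le\frac{(e^a-1)(e^{a'}-1)}B .$$

The $\chi^2$-divergence in one block is $\mathbb E_0[(\Lambda-\Lambda_0\Lambda_1)^2/(\Lambda_0\Lambda_1)]$. It dominates the Kullback–Leibler divergence, which adds over the independent blocks. So the conditional divergence between the two laws of $(\mathcal X_0,\mathcal X_1)$ satisfies
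$$\mathrm{KL}\le\frac{2s^2}p\,e^{(a+a')/2}(e^a-1)(e^{a'}-1).\tag{15}$$
If the right side is at most $0.003$ on the event (14), Pinsker's inequality and (13) give
$$\mathbb P(E)\le0.04+0.01+0.04=0.09 .$$

**Step 5: the two samples do not determine $\beta$.** Suppose that $a+a'\le\frac14\log(2B)$. Under $\mathbb P$, the information in $\mathcal O$ about block $i$ is that of one observation from $N(\sqrt{a+a'}\,\vartheta_i,I_B)$. Its likelihood ratio with respect to $N(0,I_B)$ has second moment $e^{a+a'}$. By the Cauchy–Schwarz inequality, any guess $\hat\vartheta_i$ based on $\mathcal O$ is correct with probability at most
$$\frac1{2B}\sum_\vartheta\big\{e^{a+a'}\,\mathbb P_0(\hat\vartheta_i=\vartheta)\big\}^{1/2}\le\Big(\frac{e^{a+a'}}{2B}\Big)^{1/2}\le2^{-3/8}<0.78 .$$
Here $\mathbb P_0$ is the law under which that observation is standard Gaussian. The fraction of wrongly guessed blocks has mean at least $0.22$. It is therefore at least $0.05$ with probability at least $0.17$.

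Apply this to the estimator that equals $\hat\beta$ outside $E$ and zero on $E$, which is a function of $\mathcal O$. Round each of its blocks to the nearest possible value. Distinct values of a block of $\beta$ are at distance at least $\mu/\sqrt2$, so each wrong block contributes at least $\mu^2/8$ to the squared error. Whenever $\mathbb P(E)\le0.09$, we conclude that
$$\mathbb P\big(\|\hat\beta-\beta\|^2\ge s\mu^2/160\big)\ge0.99\times0.17-0.09>1/20.\tag{16}$$

**Step 6: the choice of $\mu$.** For (a), take
$$s\mu^2=c\left\{1\wedge\frac s{n_0}\wedge\frac sn\wedge\sqrt{\frac p{nn_0}}\right\}.$$
By (14), both $a$ and $a'$ are at most $10^4c$. The bound (15) is then at most $Cs^2\mu^4nn_0/p\le Cc^2$. For small $c$, Steps 4 and 5 apply. Combining (16) with Step 1 proves (a), since a sum of four terms is at most four times the largest.

For (b), a fixed allocation depends only on the target sample and the seeds. Under $\mathbb P$ these are independent of $J$. Markov's inequality gives $\mathbb P(E)\le0.04$ directly, so Step 4 is not needed. Take $s\mu^2=c\{1\wedge s/(n_0+n)\}$ in (16), and combine with Step 1.

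For (c), take $s\mu^2=c\{1\wedge s\log p/(n_0+n)\}$, so that $a+a'\le10^4c\log p$. We have $2B\ge\sqrt p$ and $s^2/p\le p^{-\delta/(2+\delta)}$. If $c$ is small in terms of $\delta$, Step 5 applies, and (15) is at most $2p^{-\delta/(4+2\delta)}$. This is below $0.003$ once $p$ exceeds a constant depending on $\delta$. For the remaining bounded values of $p$, part (c) follows from (a), because $p\ge s^2$ implies $\sqrt{p/(nn_0)}\ge s/(n+n_0)$. ∎

### B.2. Proof of Theorem 3

The lower bounds are Theorem 2. For the upper bounds we need two routine lemmas.

**Lemma 3.** *Assume Conditions 1 and 2. Given $\nu$ observations from an informative source with coefficient $w$, there is an estimator satisfying, with high probability,*
$$\|\hat w-w\|^2\le C\varepsilon_1^2,\qquad \varepsilon_1^2=sL/\nu+h\sqrt{L/\nu}+L/n_0 .$$
*The same holds for the target, with $w=\beta$ and $h=0$.*

*Proof.* If $\varepsilon_1\ge c_0$, output zero. Otherwise let $t=\lceil h\sqrt{\nu/L}\rceil$ and $b=\beta+H_{t\wedge p}(w-\beta)$. Then $\|b\|\le2$, $\|b\|_0\le s+t$ and $\|w-b\|^2\le h\sqrt{L/\nu}$.

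Run iteration (4) with sparsity $s+t$ and accuracy $\varepsilon_1$. In stage $r$, let $\tilde\gamma$ be the average of $\xi(0)$ over a fresh fold of $\lfloor f_r\nu\rfloor$ observations. As in Appendix A.3, each fold has at least $L$ observations and $R\le CL$. By (6),
$$\tilde\gamma=\Sigma(b-\theta_{r-1})+\Sigma(w-b)+z,\qquad\|z\|_\infty^2\le CL/(f_r\nu).$$
Since $(s+t)L/\nu\le2\varepsilon_1^2$, Lemma 2 applies with $v_r=\Sigma(w-b)$. ∎

**Lemma 4.** *Let $b_1,\dots,b_J$ be independent of a target sample $(X,\mathbf y)$ of size $\nu\ge CL$, where $J\le Ce^{2L}$. Let $(\hat j,\hat d)$ minimize $\|\mathbf y-X(b_j+d)\|$ over $j$ and $\|d\|_1\le h$, where $h\le1$. Put $\lambda_0=\sqrt{L/\nu}$. With high probability,*
$$\|b_{\hat j}+\hat d-\beta\|^2\le C\Big\{\min_{j,\ \|d\|_1\le h}\|b_j+d-\beta\|^2+h\lambda_0+\lambda_0^2\Big\}.$$

*Proof.* Let $\hat\Sigma=X^\top X/\nu$, and let $\boldsymbol\epsilon=\mathbf y-X\beta$. By (6), for all $u,u'$ among the vectors $b_j-\beta$ and $e_i$,
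$$|u^\top(\hat\Sigma-\Sigma)u'|\le C\lambda_0\|u\|\|u'\|,\qquad|u^\top X^\top\boldsymbol\epsilon|/\nu\le C\lambda_0\|u\| .$$
Let $\varphi=b_j+d-\beta$, and put $r=\|b_j-\beta\|+\|d\|_1\le\|\varphi\|+2h$. The empirical excess loss is $\varphi^\top\hat\Sigma\varphi-2\varphi^\top X^\top\boldsymbol\epsilon/\nu$. By bilinearity, it differs from $\varphi^\top\Sigma\varphi$ by at most
$$C\lambda_0(r^2+r)\le\frac{\|\varphi\|^2}{2\kappa}+C(h\lambda_0+\lambda_0^2).$$
Compare the empirical minimizer with any other pair $(j,d)$. ∎

We now prove the upper bounds. The estimator zero has squared error at most $1$. Lemma 3 applied to the target gives $CsL/n_0$. It remains to treat the case in which the braces in (1) or (2) are smaller than both $1$ and $s/n_0$. We may assume $n_0\ge CL$, since otherwise $L\psi_{\rm seq}\gtrsim1$ and $L\psi_{\rm fix}\gtrsim1$.

*Fixed allocation.* Here $n>n_0$. Choose $\mathcal S$ as in Algorithm 2, and draw $\lfloor N/k_0\rfloor\gtrsim n$ observations from each of its sources. Apply the estimator of Lemma 3 to each source, and pass the results to Lemma 4. If $k^*\in\mathcal S$ is informative, the offset $d=\beta-w^{(k^*)}$ is admissible. Hence, with probability at least $0.97$, the squared error is at most
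$$C\{sL/n+h\sqrt{L/n_0}+L/n_0\}\le CL\psi_{\rm fix}.$$

*Sequential allocation.* Here $N>n_0$. If $s/n\le\sqrt{p/(nn_0)}$, then $\psi_{\rm fix}\le\psi_{\rm seq}$, and the fixed allocation suffices. Otherwise $\sqrt{p/(nn_0)}<s/n_0\le p/n_0$, so $pn>n_0$. Theorem 1 then gives the bound $C\varepsilon^2\le CL\psi_{\rm seq}$. ∎

### B.3. Proof of Remark 1

As before, we may assume $n_0\ge CL$. Take dyadic grids for $s\in[1,p]$, $h\in[n_0^{-1/2},1]$ and $m\in[1,K/2]$, including the upper endpoints for $s$ and $h$. There are $O(L^3)$ triples. For each triple, run the procedure of Theorem 3 with the first half of the target sample and an equal share of the budget. If the share is zero, use the target data alone.

One triple defines a class that contains the true model and has rate at most $CL^3\psi_{\rm seq}$. Select among the outputs by Lemma 4 with $h=0$, using the second half of the target sample. The selection adds $CL/n_0\le CL\psi_{\rm seq}$. ∎

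### B.4. Proof of Theorem 4

Use the groups, the index $J$ and the event $E$ from Appendix B.1. The target now has law $P_0$. The prior is uniform on $\{\pm\mu\}^p$, with $p\mu^2=c(1\wedge\sqrt p/n)$. Under $\mathbb Q$, all the $\phi_j$ are independent draws from this prior. Under $\mathbb P$, the vector $\phi_J$ is replaced by zero. Group $J$ is then informative, and every other source has $\|w^{(k)}-\beta\|^2\ge p\mu^2/4$.

Condition on responses satisfying (14). The $\chi^2$-divergence of the law of $\mathcal X_1$ under $\mathbb Q$ from its law under $\mathbb P$ is
$$\cosh(a')^p-1\le e^{pa'^2/2}-1 .$$
Since $pa'^2\le10^8c^2$, the two laws of $\mathcal O$ are within total variation distance $0.01+0.04$ when $c$ is small.

Let $E'$ be the event that $\hat k$ belongs to group $J$. The union $E\cup E'$ is determined by $\mathcal O$, and $\mathbb Q(E')=1/M_0\le1/2$. Hence
$$\mathbb P(E')\le\mathbb Q(E')+\mathbb Q(E)+0.05\le0.59 .$$
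So $\hat k$ misses group $J$ with probability greater than $2/5$ on average over the prior, and therefore under some realized model. ∎

## Appendix C. Proof of Theorem 5

Condition 3 gives (P1), and (P2) is trivial because $\mathcal D=\{0\}$. In case (a), property (P3) holds with $h=0$ whenever $\mathcal S$ contains one of the $m$ sources. So Lemma 1 holds as stated.

In case (b), the set $\mathcal S$ contains all the sources, and all are retained. Since $\Delta\ge1$, inequality (9) follows from (P1). Parts (ii) and (iii) of Appendix A.1 use (P3) only to write $\gamma$ as a convex combination of the means of retained arms, which is now assumed. So Lemma 1 holds with $h=1$.

In both cases, Appendix A.3 applies with $\Gamma_r=\Gamma_{\theta_{r-1}}$ in Lemma 2. In case (b), the term $L/n_0$ is absorbed by $\sqrt{L/n_0}$ unless $L>n_0$, when the bound is trivial. ∎
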